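# How Many Dimensions Does One Representation Need to Optimize All Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot reinforcement learning compresses a reward function into $d$ numbers and selects a policy from them. Zheng, Jayanth and Eysenbach proved that exact forward-backward (FB) representations require $d\ge n$, where $n=|\mathcal S\times\mathcal A|$. We study the dimension needed when the policy only has to recover a fraction $\alpha$ of the gap between the worst and the best return. In every finite environment, every continuous reward encoder needs $d\ge \alpha n-|\mathcal S|$. For $\alpha\le 1/2$, we construct an encoder with $d\le \alpha n/(1-\sqrt\alpha)^2+5$. The optimal dimension is therefore $(1+o(1))\alpha n$ as $\alpha\to0$ and $\alpha|\mathcal A|\to\infty$, regardless of the dynamics. Linear encoders, including that of FB, can do much worse. For every $\varepsilon>0$, in a family of random environments with a long horizon, they need $d>(1-\varepsilon)n$ to recover even an $\varepsilon$ fraction of the gap.

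## 1 Introduction

Unsupervised pre-training in reinforcement learning (RL) aims to do the expensive work once, before any reward is known. A zero-shot agent then summarizes each new reward by a latent vector $z\in\mathbb R^d$ and runs a stored policy $\pi_z$. Forward-backward (FB) representations [2, 3] and successor features [4] compute $z$ linearly from the reward. Auto-regressive FB [5] uses a nonlinear map.

Zheng, Jayanth and Eysenbach [1, Proposition 1] showed that exact FB representations need $d\ge|\mathcal S\times\mathcal A|$, because the successor measure has full rank. They also showed that, below this dimension, rescaling a suitable reward makes the Q-value prediction error arbitrarily large. Neither result bounds the return of the selected policy. A useful agent need not reproduce the successor measure, act exactly optimally, or encode rewards linearly. This leads to our question:

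> *How large must the latent be if all we want is a reasonably good policy for every reward?*

First, we replace the rank argument by a fixed-point argument. In every environment and for every continuous encoder, some nonnegative reward receives at most a $(d+|\mathcal S|)/|\mathcal S\times\mathcal A|$ fraction of its optimal return. Second, we show that for linear encoders, almost the whole bound of [1] can persist at an arbitrarily weak level of performance. Third, we construct a nonlinear encoder that asymptotically matches our first bound in every environment, including its leading constant.

## 2 Preliminary

This section fixes the model. Appendix A discusses related work and the origin of our tools.

**Returns.** A controlled Markov process (CMP) has states $\mathcal S$, actions $\mathcal A$, an initial distribution $p_0$, transitions $p$, and a discount $\gamma\in(0,1)$. Except in Sec. 3.2, the CMP is finite, and we write
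$$S=|\mathcal S|,\qquad A=|\mathcal A|\ge2,\qquad n=SA .$$
We assume that every state is reachable from $p_0$, since the others can be deleted. A policy $\pi$ may be randomized and history dependent. Its occupancy measure and its return for a reward $r\in\mathbb R^n$ are
$$\mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a),\qquad J(\pi,r)=\langle\mu^\pi,r\rangle .$$
Let $J^+(r)$ and $J^-(r)$ be the supremum and infimum of $J(\pi,r)$ over policies.

**Representations.** We keep only the interface that zero-shot methods share.

**Definition 1.** A *representation of dimension $d$* consists of a continuous encoder $E:\mathbb R^n\to\mathbb R^d$ and an arbitrary family of policies $(\pi_z)_{z\in\mathbb R^d}$. Both may depend on the CMP. It is *$\alpha$-optimal* if
$$J(\pi_{E(r)},r)\ \ge\ \alpha J^+(r)+(1-\alpha)J^-(r)\qquad\text{for every }r\in\mathbb R^n. \tag{1}$$
Let $d_{\rm cts}(\alpha)$ be the least dimension of an $\alpha$-optimal representation. Let $d_{\rm lin}(\alpha)$ be the least such dimension when $E$ must be linear.

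Some regularity of $E$ is necessary. Without it, one real number could store the index of an optimal deterministic policy.

**Forward-backward representations.** FB uses the linear encoder $E(r)=\mathbb E_\rho[B(s,a)r(s,a)]$ and lets $\pi_z$ be greedy for $F(s,a,z)^\top z$. Exact FB representations are $1$-optimal, and they predict the optimal Q-value $Q_r^\star$ from $E(r)$ [2]. We normalize Q-values by $1-\gamma$, as we do returns. One-step FB [1] and successor features also have linear encoders. The softmax reward weighting in the experiments of [1] gives a nonlinear continuous encoder, as does auto-regressive FB with continuous features.

## 3 Understanding the Latent Dimension

Our main result is the following.

**Theorem 1.**

1. *In every CMP and for every $\alpha\in(0,\tfrac12]$,*
$$\alpha n-S\ \le\ d_{\rm cts}(\alpha)\ \le\ \frac{\alpha n}{(1-\sqrt\alpha)^2}+5 .$$
2. *In every CMP and for every $\alpha\in(\tfrac12,1]$, we have $d_{\rm cts}(\alpha)=d_{\rm lin}(\alpha)=n-S$.*
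3. *For every $\varepsilon\in(0,1)$ and $\gamma\in[1-\varepsilon^2/10,\,1)$, there are arbitrarily large CMPs with discount $\gamma$ in which*
$$d_{\rm lin}(\varepsilon)>(1-\varepsilon)\,n .$$

For all $\alpha\ge2/A$, parts 1 and 2 determine $d_{\rm cts}(\alpha)$ up to a universal constant factor. Parts 1 and 3 are the main contributions, while part 2 follows from a standard antipodal argument. This section presents the lower bounds, and Sec. 4 presents the encoder.

- **§3.1** bounds the return of every continuous encoder in every finite CMP.
- **§3.2** gives a variant that does not count states and extends to continuous CMPs.
- **§3.3** gives the stronger bound for linear encoders.

### 3.1 When Do Approximate Representations Exist?

Ranks say nothing about a nonlinear encoder. We instead look for a reward that pays only where the policy selected for that same reward collects little.

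**Proposition 1.** *For every CMP and every representation of dimension $d$, there is a nonzero reward $r\ge0$ with at most $d+S$ nonzero entries such that*
$$J(\pi_{E(r)},r)\ \le\ \frac{d+S}{n}\,J^+(r).$$

The proof is in Appendix C.1. Placing reward on rarely used actions is not enough, because such actions may be rare under every policy. The proof weights each state-action pair using the optimal value function. That function depends on the reward being constructed, so it must be included in the fixed point. This accounts for the term $S$.

Above $\alpha=1/2$, approximation saves no dimensions at all.

**Proposition 2.** *In every CMP:*

1. *If $d<n-S$, no representation of dimension $d$ is $\alpha$-optimal for any $\alpha>1/2$.*
2. *Some representation of dimension $n-S$ with a linear encoder is $1$-optimal.*
3. *If $d<n$, then for every continuous encoder and every predictor $z\mapsto\hat Q_z$, some reward has $\|Q_r^\star\|_\infty=1$ and $\|\hat Q_{E(r)}-Q^\star_r\|_\infty\ge1$.*

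The proof is in Appendix C.2. Part 3 recovers the bound $d\ge n$ of [1] without assuming a factorization, linearity, or exactness. Below dimension $n$, the worst-case relative error is no smaller than that of predicting zero.

### 3.2 What Happens in Large or Continuous CMPs?

The same method applies to any collection of disjoint goals. In this subsection, $\mathcal S$ and $\mathcal A$ are arbitrary measurable spaces. The encoder only needs to be continuous on the finite-dimensional space of rewards under discussion.

**Proposition 3.** *Let $f_1,\dots,f_N:\mathcal S\times\mathcal A\to[0,1]$ be measurable rewards with disjoint supports and $J^+(f_i)>0$. Put $C=\sum_iJ^+(f_i)$. For every representation of dimension $d$, there is $w\in[0,1]^N$, with $\max_iw_i=1$ and at most $d+1$ nonzero entries, such that $r=\sum_iw_if_i$ satisfies*
$$J(\pi_{E(r)},r)\ \le\ \frac{d+1}{C}\,J^+(r).$$

The proof is in Appendix C.3. For indicators of state-action pairs, $C$ is a discounted version of the coverability coefficient of [20]. Indicators of states give a bound for rewards that ignore the action.

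Corollaries 1 and 2 of [1] argue that a finite latent cannot be exact in continuous CMPs and that low rank leads to prediction errors. We obtain a failure of the policy itself, on a bounded reward.

**Corollary 1 (Continuous actions).** *Suppose $\mathcal A$ is a Euclidean set with nonempty interior. For every finite-dimensional representation and every $\varepsilon>0$, some smooth reward with values in $[0,1]$ has optimal return $1$ and zero-shot return at most $\varepsilon$.*

### 3.3 Can a Linear Encoder Trade Return for Dimension?

Proposition 1 leaves open whether FB could obtain a tenth of the gap from a tenth of the dimensions. We show that this fails in a standard model of random environments [21].

**Proposition 4 (Informal).** *Let each state-action pair lead to a uniformly random member of its own random set of $h$ states. For a suitable constant $h=h(\gamma)$, $A=S^2$ and large $S$, the following holds with high probability. For every $d$ and every representation of dimension $d$ with a linear encoder, some reward with $\|r\|_\infty\le2$ satisfies*
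$$J(\pi_{E(r)},r)=0,\qquad J^-(r)\ge-4(1-\gamma),\qquad J^+(r)\ge\frac{n-d}{2n}-5(1-\gamma).$$

Appendix C.4 gives the formal statement and proof. The encoder may be chosen with full knowledge of the CMP. If it discards a fixed fraction of the dimensions and the horizon is long, then on some reward its policy is nearly the worst one, while the best policy is better by a constant.

The reward starts as the indicator of the pairs that a random policy visits in its first steps. We project it onto the kernel of the encoder, which preserves part of its value but creates negative entries. If some policy could collect those entries repeatedly, a return of zero would be respectable. We show that in a random CMP, they can be collected only on leaving the rewarded trajectories, or by rare accident.

## 4 A Nonlinear Encoder That Matches the Lower Bound

Our encoder records only where a good policy differs greatly from one fixed exploratory policy.

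### 4.1 Making Occupancy Measures Sparse

Let $\nu$ be the occupancy measure maximizing $\sum_e\log\nu(e)$, where $e$ ranges over state-action pairs. This is the analytic center [19] of the set of occupancy measures. Every occupancy measure $x$ satisfies $\sum_e x(e)/\nu(e)\le n$. For an integer $m\ge1$, the vector
$$\psi(x)=\Big(\frac x\nu-\frac nm\Big)_+ \tag{2}$$
therefore has at most $m-1$ nonzero entries, with all operations taken entrywise. At every other entry, $x$ is bounded by $(n/m)\nu$.

### 4.2 Recovering a Policy from a Short List

The image of $\psi$ has dimension at most $m-1$, but embedding it in Euclidean space can double the dimension. We avoid this cost by allowing collisions. A generic map leaves only a short list of possibilities, up to a small error, and the policy mixes all of them with $\nu$.

**Proposition 5.** *For every CMP and all integers $1\le m<d$, some representation of dimension $d$ is $\alpha$-optimal with*
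$$\frac1\alpha=\frac nm+\frac d{d-m}.$$

The proof is in Appendix C.5. The first term pays for thresholding, and the second pays for the list. Balancing them gives the upper bound of Theorem 1 (Appendix C.6). In the CMPs of Theorem 1(3), for small $\varepsilon$, this encoder uses about $\varepsilon n$ dimensions for a guarantee that costs every linear encoder more than $(1-\varepsilon)n$.

## 5 Didactic Examples

Two families of CMPs clarify the additive term $S$ in Theorem 1.

### 5.1 The Lower Bound Can Hold with Equality

Suppose the transitions do not depend on the action, and let $q$ divide $A$. In each state, split the actions into groups of size $q$. Encode the mean reward of each other group minus that of the first group. This is a linear encoder of dimension $S(A/q-1)$.

Let the policy act uniformly within a group of largest mean. At state $s$ it earns at least
$$\tfrac1q\max_ar(s,a)+\big(1-\tfrac1q\big)\min_ar(s,a).$$
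All policies have the same state distribution, so the representation is $1/q$-optimal. Together with Proposition 1, this gives
$$d_{\rm cts}(1/q)=d_{\rm lin}(1/q)=n/q-S .$$

### 5.2 Control over the State Raises the Lower Bound

Consider a complete $A$-ary tree of depth $H$. The agent starts at the root, actions select children, and leaves are absorbing. There are $A^{H+1}=n-S+1$ state-action pairs at the leaves. The indicator of each has optimal return $\gamma^H$. Proposition 3 gives
$$d_{\rm cts}(\alpha)\ \ge\ \alpha\gamma^H(n-S+1)-1 .$$
This bound remains informative for small $\alpha$ even with two actions.

## 6 Conclusion and Limitations

With many actions, recovering a small fraction $\alpha$ of the return gap on all rewards takes about $\alpha|\mathcal S\times\mathcal A|$ latent dimensions, whatever the dynamics. A linear encoder can need almost $|\mathcal S\times\mathcal A|$ dimensions for the same guarantee.

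**Limitations.** All guarantees concern the worst reward, and a structured distribution of tasks may need far fewer dimensions. For $\alpha<2/A$, the answer can depend strongly on the dynamics (Sec. 5), and we do not determine it for every CMP. Our encoder solves a regularized planning problem, and we do not control its sensitivity to noise. It establishes tightness but is not a practical zero-shot algorithm. Proposition 4 uses signed rewards and very large constants. We do not address the convergence of FB training.

## Appendix A: Related Work

**Zero-shot RL.** The closest work is [1], whose dimension bound we strengthen. Touati and Ollivier [2] bound suboptimality by the error of the FB factorization. Azad et al. [6] relate that error to discarded singular values of the successor measure. These results do not give lower bounds on the loss of the policy. Ollivier [7, 8] studies the best linear features for random rewards. Agarwal et al. [9] use the affine structure of successor measures and leave the required dimension open. Cetin et al. [5] show that auto-regressive features can express nonlinear encodings. We know of no earlier matching bounds relating latent dimension to worst-case return.

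**Exact decisions from linear measurements.** Potential-based shaping identifies $S$ directions in reward space that do not affect optimal policies [10]. Bennouna et al. [11] characterize the linear measurements of a cost vector that determine an optimal solution of a linear program. The identity $d_{\rm lin}(1)=n-S$ is an instance of these ideas, and we do not claim it as new.

**Topological bounds.** Applying the Borsuk–Ulam theorem to continuous encoders, as in Proposition 2, is the method of DeVore, Howard and Micchelli [12]. For a single state, a prime power $q$, and $A\ge(d+1)(q-1)+1$, the topological Tverberg theorem [13, 14] gives $q$ disjointly supported nonnegative rewards with the same latent. One of them receives at most $1/q$ of its optimal return. In this special case, that bound is at least as strong as Proposition 1.

Thresholding in (2) resembles the collapse of a simplex to a cone over its skeleton, which Karasev [15] uses and credits to Volovikov and Shchepin. Nerve maps are classical, and generic maps with small fibers go back to Hurewicz [16].

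**Asymmetry of convex sets.** For $d=0$, condition (1) measures the asymmetry of the occupancy polytope. Proposition 1 then parallels the result of Gluskin and Litvak [17] that polytopes with few vertices are far from symmetric. Gluskin, Litvak and Tomczak-Jaegermann [18] construct a convex body with no nearly symmetric projection of large rank. Proposition 4 has the same flavor. It must, however, hold for an occupancy polytope, which has at most $n$ facets in dimension $n-S$.

## Appendix B: Preliminary

### B.1 The Occupancy Polytope

The occupancy measures of all policies form the polytope $\mathcal K$ of vectors $\mu\ge0$ satisfying
$$\sum_a\mu(s,a)=(1-\gamma)p_0(s)+\gamma\sum_{e\in\mathcal S\times\mathcal A}\mu(e)\,p(s\mid e)\qquad(s\in\mathcal S). \tag{3}$$
Every point of $\mathcal K$ is a probability vector and is attained by a stationary policy [22, Secs. 5.5 and 6.9]. For $V\in\mathbb R^{\mathcal S}$, define
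$$(\Lambda V)(s,a)=\frac{V(s)-\gamma\sum_{s'}p(s'\mid s,a)V(s')}{1-\gamma}.$$
The normalized optimal value function $V_r^\star$ is continuous in $r$. It satisfies $J^+(r)=\langle p_0,V^\star_r\rangle$, and the Bellman equation gives $r\le\Lambda V_r^\star$.

**Lemma 1.**

1. *$\langle\mu,\Lambda V\rangle=\langle p_0,V\rangle$ for all $\mu\in\mathcal K$ and all $V$.*
2. *$\mathcal K$ contains a strictly positive vector and has dimension $n-S$.*
3. *If $x,y\in\mathcal K$, $\beta\in(0,1)$ and $y\ge\beta x$, then for every $r$,*
$$\langle y,r\rangle-J^-(r)\ge\beta\big(\langle x,r\rangle-J^-(r)\big).$$

*Proof.* For part 1, multiply (3) by $V(s)$ and sum over $s$.

For part 2, reachability makes the occupancy of the uniform policy strictly positive. The $S$ equations (3) are linearly independent, because $\Lambda V=0$ implies $\|V\|_\infty\le\gamma\|V\|_\infty$.

For part 3, the vector $(y-\beta x)/(1-\beta)$ is nonnegative and satisfies (3). Its inner product with $r$ is thus at least $J^-(r)$, and rearranging gives the claim. ∎

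### B.2 Topological Tools

We use Brouwer's fixed-point theorem, partitions of unity, and two further standard results.

- **Covering dimension** [23]. Let $Y$ be a compact subset of a finite union of affine subspaces of dimension at most $m$. Every open cover of $Y$ has a finite open refinement in which each point lies in at most $m+1$ sets.
- **Borsuk–Ulam** [24]. A continuous map from the unit sphere of an $N$-dimensional normed space to $\mathbb R^d$, with $d<N$, takes equal values at some antipodal pair.

Write $\Delta_N$ for the probability simplex in $\mathbb R^N$, and $\mathbf e_i$ for its vertices.

**Lemma 2 (Sparse fixed point).** *Let $\phi:\Delta_N\to\mathbb R^m$ and $c:\mathbb R^m\to\mathbb R^N$ be continuous. There is $\lambda\in\Delta_N$ with at most $m+1$ nonzero entries such that*
$$\lambda_i>0\quad\Longrightarrow\quad c_i(\phi(\lambda))=\min_jc_j(\phi(\lambda)).$$

*Proof.* Fix $\xi>0$. The open sets $O_i=\{y:c_i(y)<\min_jc_j(y)+\xi\}$ cover the compact set $Y=\phi(\Delta_N)$. Take a finite open refinement $(U_u)$ on $Y$ in which each point lies in at most $m+1$ sets. Choose labels $i(u)$ with $U_u\subseteq O_{i(u)}$ and a subordinate partition of unity $(\chi_u)$. The map
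$$\lambda\longmapsto\sum_u\chi_u(\phi(\lambda))\,\mathbf e_{i(u)}$$
is a continuous self-map of $\Delta_N$, so it has a fixed point $\lambda^\xi$. This point has at most $m+1$ nonzero entries, and $\phi(\lambda^\xi)\in O_i$ whenever $\lambda_i^\xi>0$.

Let $\lambda$ be a limit of $\lambda^\xi$ along a sequence $\xi\to0$. The support of $\lambda$ is eventually contained in that of $\lambda^\xi$. Both conclusions follow, using the continuity of $c\circ\phi$. ∎

The next lemma explains why we need no regularity of $z\mapsto\pi_z$.

**Lemma 3 (Smoothing).** *Let $\Theta$ be a compact metric space, $\phi:\Theta\to\mathbb R^d$ a continuous map, and $\mathcal C$ a convex subset of a Euclidean space. Let $u:\Theta\times\mathcal C\to\mathbb R$ be continuous in its first argument and affine in its second. If some map $y:\mathbb R^d\to\mathcal C$ satisfies $u(\lambda,y(\phi(\lambda)))>0$ for all $\lambda\in\Theta$, then some continuous map does too.*

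*Proof.* For each $z$, the set
$$O_z=\mathbb R^d\setminus\phi\big(\{\lambda:u(\lambda,y(z))\le0\}\big)$$
is open by compactness and contains $z$ by hypothesis. Take a locally finite partition of unity $(\chi_j)$ on $\mathbb R^d$ with each $\chi_j$ supported in some $O_{z_j}$. Put $\bar y=\sum_j\chi_j\,y(z_j)$. If $\chi_j(\phi(\lambda))>0$, then $u(\lambda,y(z_j))>0$. Averaging over $j$ gives $u(\lambda,\bar y(\phi(\lambda)))>0$. ∎

## Appendix C: Theoretical Analysis

### C.1 A Lower Bound for Every Continuous Encoder

*Proof of Proposition 1.* Let $\Theta$ be the compact set of rewards in $\Delta_n$ with at most $d+S$ nonzero entries. Suppose the claimed inequality fails throughout $\Theta$. Lemma 3, applied to $z\mapsto\mu^{\pi_z}$, gives a continuous $\bar\mu:\mathbb R^d\to\mathcal K$ with
$$\langle\bar\mu(E(r)),r\rangle>\frac{d+S}{n}J^+(r)\qquad(r\in\Theta). \tag{4}$$

By Lemma 1(2), $J^+>0$ on $\Delta_n$. Let $\mathcal H=\{V:\langle p_0,V\rangle=1\}$, an affine space of dimension $S-1$. Define continuous maps $\phi:\Delta_n\to\mathbb R^d\times\mathcal H$ and $c:\mathbb R^d\times\mathcal H\to\mathbb R^n$ by
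$$\phi(r)=\Big(E(r),\ \frac{V_r^\star}{J^+(r)}\Big),\qquad c_e(z,V)=\bar\mu(z)(e)\,(\Lambda V)(e).$$
By Lemma 1(1), the entries of $c(z,V)$ sum to $1$. The smallest is therefore at most $1/n$.

Lemma 2 with $m=d+S-1$ gives $r\in\Theta$ such that $c_e(\phi(r))\le1/n$ whenever $r(e)>0$. Since $r\le\Lambda V^\star_r$,
$$\langle\bar\mu(E(r)),r\rangle\le\sum_{e:\,r(e)>0}\bar\mu(E(r))(e)\,(\Lambda V^\star_r)(e)=J^+(r)\sum_{e:\,r(e)>0}c_e(\phi(r))\le\frac{d+S}{n}J^+(r).$$
This contradicts (4). ∎

### C.2 The Threshold at One Half

*Proof of Proposition 2.* Let $\mathcal W=\operatorname{span}(\mathcal K-\mathcal K)$, which has dimension $n-S$.

1. If $d<n-S$, Borsuk–Ulam gives a unit vector $r\in\mathcal W$ with $E(r)=E(-r)$. Adding (1) for $r$ and for $-r$ gives
$$0\ge(2\alpha-1)\big(J^+(r)-J^-(r)\big).$$
The second factor is positive because $r$ is a nonzero element of $\mathcal W$. Hence $\alpha\le1/2$.

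2. Let $E$ be the orthogonal projection onto $\mathcal W$, and let $\pi_z$ be optimal for the reward $z$. The difference $r-E(r)$ gives all policies the same return, so $\pi_{E(r)}$ is optimal for $r$.

3. Every $Q\in\mathbb R^n$ is the optimal Q-value of the reward
$$r_Q(s,a)=\frac{Q(s,a)-\gamma\sum_{s'}p(s'\mid s,a)\max_{a'}Q(s',a')}{1-\gamma},$$
which depends continuously on $Q$. If $d<n$, Borsuk–Ulam gives $Q$ with $\|Q\|_\infty=1$ and $E(r_Q)=E(r_{-Q})$. The common prediction is at distance at least $1$ from $Q$ or from $-Q$. ∎

### C.3 Disjoint Goals and Continuous Actions

*Proof of Proposition 3.* Put $m_i=J^+(f_i)$. For $\lambda\in\Delta_N$, let
$$r_\lambda=\frac{\sum_i\lambda_if_i}{\|\lambda\|_\infty},\qquad\phi(\lambda)=E(r_\lambda).$$
Since the $f_i$ are nonnegative, $\|\lambda\|_\infty J^+(r_\lambda)\ge\max_i\lambda_im_i$. Since $\sum_if_i\le1$, the vector $y(z)=(J(\pi_z,f_i))_{i\le N}$ belongs to the convex set $\mathcal C=\{y\ge0:\sum_iy_i\le1\}$.

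Suppose the claim fails. Then, for all $\lambda\in\Delta_N$ with at most $d+1$ nonzero entries,
$$\langle\lambda,y(\phi(\lambda))\rangle>\frac{d+1}{C}\max_i\lambda_im_i . \tag{5}$$
By Lemma 3, we may replace $y$ by a continuous map into $\mathcal C$ that also satisfies (5).

Put $c_i(z)=y_i(z)/m_i$. Then $\min_ic_i(z)\le1/C$, because $\sum_im_ic_i(z)\le1$. Lemma 2 gives $\lambda$ with at most $d+1$ nonzero entries such that $y_i(\phi(\lambda))\le m_i/C$ on its support. Multiplying by $\lambda_i$ and summing contradicts (5). ∎

*Proof of Corollary 1.* Choose $N\ge(d+1)/\varepsilon$ smooth functions $f_i:\mathcal A\to[0,1]$ with disjoint supports, each attaining the value $1$. Repeating a maximizing action shows that $J^+(f_i)=1$, so $C=N$. The reward from Proposition 3 also depends only on the action and has maximum $1$. Its optimal return is $1$, and its zero-shot return is at most $(d+1)/N$. ∎

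### C.4 Linear Encoders in Random CMPs

Fix $\gamma$, put $\eta=1-\gamma$, and choose an integer $L\ge1$ with $\gamma^{L+1}\le\eta$. Define
$$D=1+\lceil\eta^{-2}\rceil,\qquad h=\lceil16^{L+1}D/\eta\rceil,\qquad k=h^{L+1},\qquad\delta=\eta/k .$$
These constants depend only on $\gamma$. All limits in this subsection are as $S\to\infty$.

Let $A=S^2$, so that $n=S^3$. For each pair $e$, independently draw a uniformly random $h$-element set $T_e\subseteq\mathcal S$. Let $p(\cdot\mid e)$ be uniform on $T_e$, and start the process at a fixed state $s_0$.

**Proposition 4.** *With probability tending to $1$, every state of this CMP is reachable and the following holds. For every $d$, every linear $E:\mathbb R^n\to\mathbb R^d$ and every family $(\pi_z)$, there is a reward $r$ with $E(r)=0$, $\|r\|_\infty\le2$, and*
$$J(\pi_0,r)=0,\qquad J^-(r)\ge-4\eta,\qquad J^+(r)\ge\frac{n-d}{2n}-5\eta .$$

We first isolate two properties of the CMP that do not mention the encoder.

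Call a map $G:\mathcal S\to2^{\mathcal S}$ *thin* if every $G(s)$ has at most $kD$ elements and every state belongs to $G(s)$ for at most $\sqrt S$ states $s$. Call a pair $e$ *bad for $G$* if there is a pair $e'\ne e$ such that $G(s)\cap T_{e'}\ne\emptyset$ for at least $16$ states $s\in T_e$. We call $e'$ a *witness* for $e$.

**Lemma 4.** *With probability tending to $1$:*

1. *For all $s,s'$, we have $\frac1{2S}\le\frac1A\sum_ap(s'\mid s,a)\le\frac2S$.*
2. *Every thin map has fewer than $9kDS$ bad pairs.*

*Proof.* The number of actions $a$ with $s'\in T_{(s,a)}$ is binomial with mean $hS$. Part 1 follows from Chernoff's bound and a union bound over $(s,s')$.

For part 2, put $m=3kDS$, and suppose a thin map $G$ has at least $3m$ bad pairs. Choose one witness for each. Form a graph on the bad pairs by joining each to its witness, whenever that witness is also bad. Every subgraph has at most as many edges as vertices, so it has a vertex of degree at most $2$. The graph is therefore $3$-colorable. A largest color class supplies distinct bad pairs $e_1,\dots,e_m$ whose witnesses $e_1',\dots,e_m'$ all lie outside $\{e_1,\dots,e_m\}$.

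Fix a thin $G$ and two such lists, and condition on all $T_e$ with $e\notin\{e_1,\dots,e_m\}$. The sets
$$Y_i=\{s:G(s)\cap T_{e_i'}\ne\emptyset\}$$
are now fixed and have size at most $h\sqrt S$. The events $|T_{e_i}\cap Y_i|\ge16$ are independent, and each has probability at most
$$\binom h{16}\Big(\frac h{\sqrt S}\Big)^{16}\le h^{32}S^{-8}.$$
There are at most $(S+1)^{kDS}\le S^{2kDS}$ thin maps and at most $n^{2m}=S^{6m}$ choices of lists. For $S\ge h^{32}$, the failure probability is thus at most
$$S^{2kDS}\big(h^{32}S^{-2}\big)^m\le S^{-kDS}.\qquad∎$$

*Proof of Proposition 4.* Fix a CMP with both properties of Lemma 4. By the first, every state is reachable. Fix $E$ and $(\pi_z)$. Every $o(1)$ term below is uniform over these choices.

**The projection.** Let $R$ be the orthogonal projection onto $\ker E\cap(\mu^{\pi_0})^\perp$. It is symmetric, and
$$\operatorname{tr}R\ge n-d-1,\qquad\sum_fR_{ef}^2=R_{ee}\le1 .$$
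For $t>0$, let $N_t(e)=\{e\}\cup\{f:|R_{ef}|>t\}$. Then $|N_t(e)|\le1+t^{-2}$, and $f\in N_t(e)$ if and only if $e\in N_t(f)$.

Let $\Gamma(e)$ be the set of states of the pairs in $N_\eta(e)$. It has at most $D$ elements and contains the state of $e$. By symmetry, each state lies in $\Gamma(e)$ for at most $DA$ pairs $e$. By Lemma 4(1), each state lies in $T_e$ for at most $2hA$ pairs $e$.

**A random policy.** For $0\le l\le L$ and $s\in\mathcal S$, draw independent uniform actions $\sigma_l(s)$, and write $e_l(s)=(s,\sigma_l(s))$. Let $\pi^\sigma$ play $\sigma_l$ at each time $l\le L$ and act uniformly afterwards. Define
$$\mathcal S_0=\{s_0\},\qquad\mathcal S_{l+1}=\bigcup_{s\in\mathcal S_l}T_{e_l(s)},\qquad\tau=\{e_l(s):0\le l\le L,\ s\in\mathcal S_l\}.$$
Through time $L$, the policy $\pi^\sigma$ visits only pairs in $\tau$. Also $|\tau|\le\sum_{l\le L}|\mathcal S_l|\le k$.

Define maps backwards in time by $G_{L+1}(s)=\emptyset$ and
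$$G_l(s)=\Gamma(e_l(s))\cup\bigcup_{s'\in T_{e_l(s)}}G_{l+1}(s').$$
Put $Z=G_0(s_0)=\bigcup_{e\in\tau}\Gamma(e)$. We claim that the following hold with probability $1-o(1)$ over $\sigma$.

- (a) The sets $N_\delta(e)$, for $e\in\tau$, are pairwise disjoint.
- (b) Every $G_l$ is thin.
- (c) For all $l\le L$ and all $s$, the pair $e_l(s)$ is not bad for $G_{l+1}$.

For (a), reveal the actions defining $\tau$ one at a time, in order of $l$. Each is uniform given the earlier ones. At most $k(1+\delta^{-2})^2$ choices would create an intersection. The failure probability is at most $k^2(1+\delta^{-2})^2/A=o(1)$.

For (b), the bound $|G_l(s)|\le kD$ always holds. For fixed $l$ and $s'$, the number of states $s$ with $s'\in\Gamma(e_l(s))\cup T_{e_l(s)}$ is a sum of independent indicators with mean at most $D+2h$. By Chernoff's bound, it exceeds $\log S$ with probability at most
$$\Big(\frac{3(D+2h)}{\log S}\Big)^{\log S}=o(1/S).$$
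So, with probability $1-o(1)$, all these numbers are at most $\log S$. On that event, let $I_l$ be the largest number of states $s$ whose sets $G_l(s)$ contain a common state. Then $I_{L+1}=0$ and $I_l\le(1+I_{l+1})\log S$. Hence $I_l\le(L+1)(\log S)^{L+1}\le\sqrt S$ for large $S$.

For (c), the map $G_{l+1}$ depends only on $\sigma_{l+1},\dots,\sigma_L$. Condition on these, and suppose $G_{l+1}$ is thin. It has fewer than $9kDS$ bad pairs, and $\sigma_l$ selects each with probability $1/A$. The probability of selecting any is at most $9kDS/A=o(1)$. A union bound over $l$, together with (b), proves the claim.

**Fixing the policy.** Let $f_l$ be the pair visited at time $l$, and set
$$X(\sigma)=\eta\sum_{l=0}^L\gamma^l\,\mathbb E_{\pi^\sigma}[R_{f_lf_l}]\in[0,1].$$
Each $\sigma_l$ is used at only one time. After averaging over $\sigma$, the trajectory therefore has the law of the uniform policy. By Lemma 4(1), every pair then has probability at least $1/(2n)$ at each time $l\ge1$. Consequently,
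$$\mathbb E_\sigma X\ge(\gamma-\gamma^{L+1})\frac{\operatorname{tr}R}{2n}\ge(1-2\eta)\frac{\operatorname{tr}R}{2n}\ge\frac{n-d-1}{2n}-\eta .$$
For large $S$, we can thus fix $\sigma$ satisfying (a)–(c) and
$$X(\sigma)\ge\frac{n-d}{2n}-2\eta . \tag{6}$$

**Pairs outside $\tau$ rarely lead into $Z$.** Fix $e'\notin\tau$, and put $b_l=\max_{s\in\mathcal S_l}|G_l(s)\cap T_{e'}|$. For $l\le L$ and $s\in\mathcal S_l$, the pair $e_l(s)$ differs from $e'$. By (c), at most $15$ states $s'\in T_{e_l(s)}$ have $G_{l+1}(s')\cap T_{e'}\ne\emptyset$. Hence $b_l\le D+15b_{l+1}$, with $b_{L+1}=0$. It follows that $|Z\cap T_{e'}|=b_0\le16^{L+1}D\le\eta h$. In other words,
$$p(Z\mid e')\le\eta\qquad(e'\notin\tau). \tag{7}$$

Let $\mathcal B=(Z\times\mathcal A)\setminus\tau$, and note that $\tau\subseteq Z\times\mathcal A$. For any $\mu\in\mathcal K$, summing (3) over $Z$ and applying (7) gives
$$\mu(\tau)+\mu(\mathcal B)=\eta\,p_0(Z)+\gamma\sum_e\mu(e)p(Z\mid e)\le\eta+\mu(\tau)+\eta .$$
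Therefore
$$\mu(\mathcal B)\le2\eta\qquad(\mu\in\mathcal K). \tag{8}$$

**The reward.** Set $r=R\mathbf 1_\tau$, so that $r(f)=\sum_{e\in\tau}R_{ef}$. By the definition of $R$, we have $E(r)=0$ and $J(\pi_0,r)=0$.

By (a), each $f$ belongs to $N_\delta(e)$ for at most one $e\in\tau$. The remaining terms of $r(f)$ have total absolute value at most $k\delta=\eta$. This gives three bounds.

- For every $f$, we have $|r(f)|\le1+\eta\le2$.
- For $f\in\tau$, the exceptional term is $e=f$, so $r(f)\ge R_{ff}-\eta\ge-\eta$.
- For $f\notin Z\times\mathcal A$, every $e\in\tau$ has $|R_{ef}|\le\eta$, so $r(f)\ge-2\eta$.

Thus $r\ge-2\eta-\mathbf 1_{\mathcal B}$, and (8) yields $J^-(r)\ge-4\eta$. Finally, the first two bounds and (6) give
$$J^+(r)\ge J(\pi^\sigma,r)\ge X(\sigma)-\eta-2\gamma^{L+1}\ge\frac{n-d}{2n}-5\eta .\qquad∎$$

### C.5 Constructing the Nonlinear Encoder

*Proof of Proposition 5.* Put $q=n/m$ and $t_0=(d-1)/(d-m)$. Since $t_0+q<1/\alpha$, we can fix $\theta\in(0,1)$ with
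$$\frac{1-\theta}{t_0+q+\theta}\ge\alpha . \tag{9}$$

**The center.** By Lemma 1(2), the maximizer $\nu$ of $\sum_e\log\nu(e)$ over $\mathcal K$ is strictly positive. For $x\in\mathcal K$, the derivative at $\nu$ in the direction $x-\nu$ is nonpositive. This says that $\sum_ex(e)/\nu(e)\le n$.

Fewer than $m$ entries of $x/\nu$ can therefore exceed $q$. With $\psi$ as in (2), the compact set $Y=\psi(\mathcal K)$ lies in a finite union of subspaces of dimension at most $m-1$.

**A generic map.** Cover $Y$ by finitely many relatively open sets $U_u$ of $\ell_\infty$-diameter at most $\theta$, with each point in at most $m$ sets. Let $(\chi_u)$ be a subordinate partition of unity. Draw independent standard Gaussian vectors $v_u\in\mathbb R^{d-1}$. They almost surely have the following property:

> (∗) If $I_1,\dots,I_t$ are pairwise disjoint nonempty index sets of size at most $m$, and the affine hulls of the sets $\{v_u:u\in I_j\}$ have a common point, then $t\le t_0$.

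To prove this, fix such index sets with $t(d-m)>d-1$, and pick $u_j\in I_j$. Condition on all differences $v_u-v_{u_j}$ with $u\in I_j$. These determine the direction spaces $W_j$ of the hulls, each of codimension at least $d-m$. The conditional law of $(v_{u_j})_{j\le t}$ still has a density.

The hulls meet exactly when $(v_{u_j}+W_j)_{j\le t}$ belongs to the image of the diagonal map
$$\mathbb R^{d-1}\longrightarrow\prod_{j\le t}\big(\mathbb R^{d-1}/W_j\big).$$
The target has dimension greater than $d-1$, so this event has probability zero. There are finitely many choices of index sets, which proves (∗).

Fix vectors satisfying (∗). For $x\in\mathcal K$, define
$$g(x)=\sum_u\chi_u(\psi(x))\,v_u,\qquad I(x)=\{u:\chi_u(\psi(x))>0\}.$$

**One policy for each fiber.** For $\zeta\in g(\mathcal K)$, choose a maximal family $x_1,\dots,x_t\in g^{-1}(\zeta)$ with pairwise disjoint sets $I(x_j)$. All the corresponding hulls contain $\zeta$, so $1\le t\le t_0$. Set
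$$y_\zeta=\frac{x_1+\dots+x_t+(q+\theta)\nu}{t+q+\theta}\in\mathcal K .$$
Let $x\in g^{-1}(\zeta)$. By maximality, $I(x)$ meets some $I(x_j)$, and hence $\|\psi(x)-\psi(x_j)\|_\infty\le\theta$. Entrywise,
$$\frac x\nu\le\psi(x)+q\le\psi(x_j)+q+\theta\le\frac{x_j}\nu+q+\theta .$$
It follows that
$$y_{g(x)}\ge\frac{x}{t_0+q+\theta}\qquad(x\in\mathcal K). \tag{10}$$

**The encoder.** Let $\omega(r)=J^+(r)-J^-(r)$. When $\omega(r)>0$, let $x(r)$ be the Euclidean projection of $r/(2\theta\omega(r))$ onto $\mathcal K$. This point depends continuously on $r$ and maximizes $\langle x,r\rangle-\theta\omega(r)\|x\|_2^2$ over $\mathcal K$. Since $\|x\|_2\le1$ on $\mathcal K$,
$$\langle x(r),r\rangle-J^-(r)\ge(1-\theta)\,\omega(r). \tag{11}$$
Define
$$E(r)=\begin{cases}\omega(r)\,\big(1,\ g(x(r))\big)&\text{if }\omega(r)>0,\\[2pt]0&\text{if }\omega(r)=0.\end{cases}$$
This map into $\mathbb R^d$ is continuous everywhere, because $\omega$ is continuous and $g$ is bounded.

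For $z=\omega\cdot(1,\zeta)$ with $\omega>0$ and $\zeta\in g(\mathcal K)$, let $\pi_z$ be a stationary policy with occupancy $y_\zeta$. Define $\pi_z$ arbitrarily for other $z$.

If $\omega(r)=0$, every policy satisfies (1). Otherwise, Lemma 1(3) and (9)–(11) give
$$J(\pi_{E(r)},r)-J^-(r)\ge\frac{1-\theta}{t_0+q+\theta}\,\omega(r)\ge\alpha\,\omega(r),$$
which is (1). ∎

### C.6 Proof of Theorem 1

**Part 1.** The reward in Proposition 1 has $J^-(r)\ge0$ and $J^+(r)>0$. Condition (1) therefore forces $\alpha\le(d+S)/n$, which is the lower bound.

For the upper bound, put
$$b=\sqrt\alpha,\qquad m=\Big\lceil\frac{\alpha n}{1-b}\Big\rceil,\qquad d=\Big\lceil\frac m{1-b}\Big\rceil .$$
Then $d-m\ge bd>0$, and
$$\frac nm+\frac d{d-m}\le\frac{1-b}\alpha+\frac1b=\frac1\alpha .$$
Proposition 5 gives an $\alpha$-optimal representation of dimension $d$. For $\alpha\le1/2$,
$$d\le\frac{\alpha n}{(1-b)^2}+\frac1{1-b}+1\le\frac{\alpha n}{(1-b)^2}+5 .$$

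**Part 2.** This follows from parts 1 and 2 of Proposition 2.

**Part 3.** Take a CMP satisfying the conclusion of Proposition 4, with $\eta=1-\gamma\le\varepsilon^2/10$. Consider any representation with a linear encoder and $d\le(1-\varepsilon)n$. The reward from that proposition satisfies
$$\varepsilon J^+(r)+(1-\varepsilon)J^-(r)\ge\frac{\varepsilon^2}2-(4+\varepsilon)\eta>0=J(\pi_{E(r)},r).$$
So the representation is not $\varepsilon$-optimal. ∎

## References

[1] C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

[2] A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. *NeurIPS*, 2021.

[3] A. Touati, J. Rapin, Y. Ollivier. Does zero-shot reinforcement learning exist? *ICLR*, 2023.

[4] A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt, D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

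[5] E. Cetin, A. Touati, Y. Ollivier. Finer behavioral foundation models via auto-regressive features and advantage weighting. arXiv:2412.04368, 2024.

[6] S. M. B. Azad, J. Hoffmann, I. Nematollahi, H. Zhu, A. Valada, J. Boedecker. Spectral alignment in forward-backward representations via temporal abstraction. arXiv:2603.20103, 2026.

[7] Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.

[8] Y. Ollivier. Tackling the zero-shot reinforcement learning loss directly. arXiv:2502.10792, 2025.

[9] S. Agarwal, H. Sikchi, P. Stone, A. Zhang. Proto successor measure: Representing the behavior space of an RL agent. *ICML*, 2025.

[10] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[11] O. Bennouna, A. Bennouna, S. Amin, A. Ozdaglar. What data enables optimal decisions? An exact characterization for linear optimization. arXiv:2505.21692, 2025.

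[12] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 1989.

[13] I. Bárány, S. Shlosman, A. Szűcs. On a topological generalization of a theorem of Tverberg. *Journal of the London Mathematical Society* 23, 1981.

[14] A. Volovikov. On a topological generalization of the Tverberg theorem. *Mathematical Notes* 59, 1996.

[15] R. Karasev. A topological central point theorem. arXiv:1011.1802.

[16] W. Hurewicz. Über Abbildungen von endlichdimensionalen Räumen auf Teilmengen Cartesischer Räume. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 1933.

[17] E. Gluskin, A. Litvak. Asymmetry of convex polytopes and vertex index of symmetric convex bodies. *Discrete & Computational Geometry* 40, 2008.

[18] E. Gluskin, A. Litvak, N. Tomczak-Jaegermann. An example of a convex body without symmetric projections. 2001.

[19] G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*, Springer, 1986.

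[20] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[21] T. Archibald, K. McKinnon, L. Thomas. On the generation of Markov decision processes. *Journal of the Operational Research Society* 46, 1995.

[22] M. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[23] R. Engelking. *Dimension Theory*. North-Holland, 1978.

[24] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
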